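# On the Number of Unjustified Mind Changes in Learning Indexed Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A mind change is unjustified if the abandoned hypothesis is consistent with the data. We determine how many unjustified mind changes may be needed for a family that is learnable from texts with $n\ge 1$ mind changes. When learners conjecture arbitrary r.e. indices, the answer is $n-1$ for indexed families and $\lfloor n/2\rfloor$ for families given by an r.e. set of finite automata. When learners for the latter families must conjecture automata, it is $n-\lfloor\log_2(n+1)\rfloor$. In each setting we also determine all possible trade-offs between constant bounds on the total number of mind changes and on the number of unjustified ones.

*Key words:* Inductive Inference, Indexed Families, Conservativeness, Mind Changes.

## 1 Introduction

Suppose that the elements of an unknown language are shown one by one to an algorithm, which may revise its guess about the language after each of them. In Gold's model [Gol67], the algorithm succeeds if it eventually settles on a correct guess. Some revisions are forced, because an element outside the guessed language has appeared. We call the other revisions *unjustified*. A learner that makes none of them is conservative [Ang80]. Precise definitions follow in Section 2.

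Lange and Zeugmann [LZ93] proved that an indexed family learnable with one mind change is conservatively learnable. They asked whether this extends to every constant bound. Jain [Jai09] refuted this with a family learnable with two mind changes. His learner makes only one unjustified mind change, which leaves open how large the failure of conservativeness can be.

We determine this exactly. Jain's family can be listed by finite automata, and we call such families *regular*. For families learnable with $n\ge1$ mind changes, the number of unjustified mind changes needed in the worst case is as follows.

| Families | Conjectures allowed to all learners | Unjustified mind changes |
|---|---|---|
| indexed | r.e. indices | $n-1$ |
| regular | r.e. indices | $\lfloor n/2\rfloor$ |
| regular | finite automata | $n-\lfloor\log_2(n+1)\rfloor$ |

All three expressions equal $0$ for $n=1$ and $1$ for $n=2$, the cases treated in [LZ93] and [Jai09]. Our upper bounds keep the total number of mind changes at most $n$. Our lower bounds hold however many justified mind changes are allowed. In the first two rows, conjectures may denote languages outside the family.

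We next ask what it costs to reduce the number of unjustified mind changes when this is possible at all. Lange and Zeugmann [LZ95] showed that dropping a monotonicity requirement can save arbitrarily many mind changes. Kinber and Stephan [KS95] gave classes that are learnable under two criteria but admit a mind change bound under only one. These results compare learners that obey a requirement with learners that need not. We know of no earlier result relating mind change bounds to the number of violations of conservativeness.

We find all possible trade-offs between constant bounds on the two counts. In the first two rows, every trade-off compatible with our upper bound occurs. In the third row there is never a trade-off, since a single learner minimizes both counts.

## 2 Preliminaries

For recursion theory we follow [Rog67]. We identify the natural numbers $N$ with the binary strings, and write $[a_1,\dots,a_r]$ for $0^{a_1}1\cdots0^{a_r}1$. The symbol $\subset$ denotes proper inclusion. Let $N_*=N\cup\{*\}$, with the order $0<1<\cdots<*<\infty$. Pairs are ordered coordinatewise.

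Let $\mathcal W=W_0,W_1,\dots$ be an acceptable numbering of the r.e. languages, and let $W_{e,s}$ be the finite part of $W_e$ enumerated in $s$ steps. Let $\mathcal A=A_0,A_1,\dots$, where $A_e$ is accepted by the $e$-th deterministic finite automaton. Inclusion and finiteness are decidable in $\mathcal A$.

An *indexed family* is a class $\{L_0,L_1,\dots\}$ for which "$x\in L_i$" is decidable in $x$ and $i$. A *regular family* is a class $\{A_e:e\in E\}$ with $E$ nonempty and r.e. We write $\mathrm{Fin}(\mathcal L)$ for the set of canonical indices of the finite members of $\mathcal L$. Every regular family $\mathcal L$ is an indexed family for which $\mathrm{Fin}(\mathcal L)$ is r.e.

A *text* for $L$ is an infinite sequence $T$ over $L\cup\{\#\}$ in which all elements of $L$ occur. Its initial segment of length $t$ is $T[t]$. The set of numbers in a sequence $\sigma$ is $\mathrm{content}(\sigma)$. We say that $\sigma$ is *over* $S$ if $\mathrm{content}(\sigma)\subseteq S$. We write $\sigma\sqsubseteq\tau$ if $\tau$ extends $\sigma$, and denote concatenation by juxtaposition.

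A *learner* $\mathbf M$ is a partial recursive map from finite sequences to $N\cup\{?\}$. We assume that its domain is closed under initial segments, and that it never outputs $?$ after a number. Both properties can be enforced effectively without harming any criterion below. Let $\mathbf M_0,\mathbf M_1,\dots$ list all learners. A condition such as $\mathbf M(\rho)\neq e$ includes that $\mathbf M(\rho)$ is defined.

Conjectures refer to a *hypothesis space* $\mathcal H=H_0,H_1,\dots$, a uniformly r.e. sequence of languages. The space is *decidable* if it is uniformly recursive. It is *class preserving* for $\mathcal L$ if it lists exactly the members of $\mathcal L$.

**Definition 1** (cf. [Gol67, Ang80]) Fix a hypothesis space $\mathcal H$.

(a) $\mathbf M$ *identifies* $\mathcal L$ if, for each text $T$ for each $L\in\mathcal L$, the values $\mathbf M(T[t])$ are all defined and converge to an $e$ with $H_e=L$.

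(b) A *mind change* on $T$ is a $t$ with $?\ne\mathbf M(T[t])\neq\mathbf M(T[t+1])$. It is *unjustified* if $\mathrm{content}(T[t+1])\subseteq H_{\mathbf M(T[t])}$.

(c) For $n,k\in N_*$, $\mathbf M$ *$(n,k)$-identifies* $\mathcal L$ if it identifies $\mathcal L$ and, on each text for a member, makes at most $n$ mind changes, at most $k$ of them unjustified. The value $*$ imposes no bound.

Thus conservative identification is $(*,0)$-identification. We will often use the following observation.

> (†) If $\sigma\sqsubseteq\tau$, $?\neq\mathbf M(\sigma)\ne\mathbf M(\tau)$ and $\tau$ is over $H_{\mathbf M(\sigma)}$, then the first mind change after $\sigma$ along $\tau$ is unjustified.

**Definition 2** The *profile* $P(\mathcal L)$ is the set of pairs $(n,k)$ such that some learner $(n,k)$-identifies $\mathcal L$ using $\mathcal W$. The profile $P_{\mathcal A}(\mathcal L)$ is defined likewise using $\mathcal A$.

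Every hypothesis space translates effectively into $\mathcal W$, and translation increases neither count. So lower bounds for $\mathcal W$ hold for all hypothesis spaces. Finally, let
$$u_1(n)=\max(n-1,0),\qquad u_2(n)=\lfloor n/2\rfloor,\qquad u_3(n)=n-\lfloor\log_2(n+1)\rfloor .$$

## 3 Results

We begin with the upper bounds for r.e. indices.

**Theorem 3** *Let $\mathcal L$ be an indexed family, let $n\in N$, and suppose $(n,*)\in P(\mathcal L)$. Then*

(a) *$(n,u_1(n))\in P(\mathcal L)$;*

(b) *if $\mathrm{Fin}(\mathcal L)$ is r.e., then $(n,u_2(n))\in P(\mathcal L)$;*

(c) *if $\mathrm{Fin}(\mathcal L)$ is co-r.e., then $(n,0)\in P(\mathcal L)$.*

PROOF. Let $\mathbf M$ $(n,*)$-identify $\mathcal L$. Call $\sigma$ a *witness* if $\mathbf M(\sigma)\in N$. Its *level* $\ell(\sigma)$ is the number of mind changes of $\mathbf M$ along $\sigma$. Fix an enumeration of the witnesses.

Let $\mathrm{rk}(S)$ be the supremum of the levels of the witnesses over $S$, or $-1$ if there is none. Define $\mathrm{rk}_t(S)$ in the same way, using only the witnesses enumerated in $t$ steps. Members of $\mathcal L$ have rank between $0$ and $n$. For $L,L'\in\mathcal L$ we have:

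(1) If $\sigma$ is a witness over $L$ with $\ell(\sigma)=\mathrm{rk}(L)$, then $W_{\mathbf M(\sigma)}=L$.

(2) If $L\subset L'$, then $\mathrm{rk}(L)<\mathrm{rk}(L')$.

For (1), extend $\sigma$ to a text for $L$, on which no further mind change can occur. For (2), equal ranks would give $L=L'$ by (1).

*The conjectures.* Fix a witness $\sigma$, and let $V_s=\mathrm{content}(\sigma)\cup W_{\mathbf M(\sigma),s}$. Let $p$ be the least $s$ with $\mathrm{rk}_s(V_s)>\ell(\sigma)$, or $\infty$ if there is none.

In parts (a) and (b), call $V_s$ *approved* if some member of $\mathcal L$ includes it. In part (c), call it approved if no $F\in\mathcal L$ satisfies $\mathrm{content}(\sigma)\subseteq F\subset V_s$. In each case approval is an r.e. property.

We enumerate a set $G_\sigma$, starting from $\mathrm{content}(\sigma)$. At each stage $t<p$, add every $V_s$ with $s\le t$ whose approval is verified in $t$ steps. Add nothing at stages $t\ge p$. Let $G_{\sigma,t}$ be the set obtained after stage $t$. It is computable from $\sigma$ and $t$, it is included in $V_t$, and it equals $\mathrm{content}(\sigma)$ or an approved $V_s$. We need three facts.

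(3) If $\sigma$ is over $L\in\mathcal L$ and $\ell(\sigma)=\mathrm{rk}(L)$, then $G_\sigma=L$.

By (1) the union of the $V_s$ is $L$, so $p=\infty$. Moreover, every $V_s$ is approved. In parts (a) and (b) this is clear. In part (c), an offending $F$ would satisfy $F\subset L$ and $\mathrm{rk}(F)\ge\ell(\sigma)=\mathrm{rk}(L)$, contrary to (2).

(4) If $D\subseteq G_\sigma$ is finite and $\mathrm{rk}_t(D)>\ell(\sigma)$, then $G_\sigma=G_{\sigma,t}$.

Let $v\ge t$ be least with $D\subseteq G_{\sigma,v}$. Then $\mathrm{rk}_v(V_v)\ge\mathrm{rk}_t(D)>\ell(\sigma)$, so $p\le v$. Hence nothing is added at stage $v$ or later. Minimality gives $v=t$, and (4) follows.

(5) Suppose $\sigma$ is over $L\in\mathcal L$, $\ell(\sigma)<\mathrm{rk}(L)$ and $L\subseteq G_\sigma$. Then $L$ is finite. Moreover, $G_\sigma=L$ in part (c), and also in parts (a) and (b) if $\mathrm{rk}(L)=n$.

By (4), $G_\sigma=G_{\sigma,t}$ for some $t$, so $L$ is finite. If $G_\sigma=\mathrm{content}(\sigma)$, then $G_\sigma=L$. Otherwise $G_\sigma$ is an approved $V_s$. In part (c), approval excludes $L\subset V_s$. In parts (a) and (b), we have $L\subseteq V_s\subseteq L'$ for some member $L'$. If $\mathrm{rk}(L)=n$, then $L=L'$ by (2).

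*The learner.* The new learner keeps a counter, initially $-1$. On $T[t]$, let $D=\mathrm{content}(T[t])$ and $r=\mathrm{rk}_t(D)$. If $r$ exceeds the counter, the learner picks a witness $\tau$ over $D$ of level $r$ and considers the following rules.

- **(J)** If there is no conjecture yet, or $D$ is not included in the conjectured language, conjecture $G_\tau$.
- **(U), in part (a).** If (J) does not apply and $r<n$, conjecture $G_\tau$.
- **(U), in part (b).** Suppose that (J) does not apply, $r<n$, and the present conjecture was made by (J). If $D$ is enumerated into $\mathrm{Fin}(\mathcal L)$ within $t$ steps, conjecture $D$.

Part (c) has no rule (U). Whenever a rule is applied, the counter is set to $r$. Otherwise nothing changes. The test in (J) is effective: if the conjecture is $G_\sigma$, then the counter is $\ell(\sigma)<r$, so by (4) we have $D\subseteq G_\sigma$ iff $D\subseteq G_{\sigma,t}$.

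Let $T$ be a text for $L\in\mathcal L$. Each application of a rule raises the counter to a value in $\{0,\dots,\mathrm{rk}(L)\}$. So there are at most $n$ mind changes. Only (U) causes unjustified ones, and it sets the counter to a value in $\{1,\dots,n-1\}$. This gives the bounds in (a) and (c). In (b), any two applications of (U) are separated by an application of (J). Their counter values therefore differ by at least $2$, so there are at most $\lfloor n/2\rfloor$ of them.

It remains to check the final conjecture, which exists because $\mathrm{rk}(L)\ge0$. Note that $r=\mathrm{rk}(L)$ for all large $t$.

Suppose the final conjecture is a set $F$ produced by (U) in part (b). Then $F\in\mathcal L$, $F\subseteq L$, and the counter is at most $\mathrm{rk}(F)$. If $F\ne L$, then by (2) rule (J) would be applied again. So $F=L$.

Suppose the final conjecture is $G_\sigma$. If $\ell(\sigma)=\mathrm{rk}(L)$, it is correct by (3). Otherwise $L\subseteq G_\sigma$, since (J) is never applied again. By (5), either $G_\sigma=L$, or we are in part (a) or (b) with $L$ finite and $\mathrm{rk}(L)<n$. The latter is impossible, since (U) would eventually be applied. ∎

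The next theorem shows that (a) and (b) are optimal. It also shows that saving one unjustified mind change can have any prescribed cost. Let $d_1(k)=k+2$ and $d_2(k)=2k+2$. For $z\in\{1,2\}$ we have $u_z(d_z(k))=k+1$, while $u_z(n)\le k$ for $n<d_z(k)$.

**Theorem 4** *For $k\in N$ and $m\in N\cup\{\infty\}$ there are an indexed family $\mathcal L^1_{k,m}$ and a regular family $\mathcal L^2_{k,m}$, both of nonempty languages, such that for $z\in\{1,2\}$:*

(a) *some learner $(d_z(k),*)$-identifies $\mathcal L^z_{k,m}$ using a decidable class preserving hypothesis space;*

(b) *if $m\in N$, some learner $(m,0)$-identifies $\mathcal L^z_{k,m}$ using a decidable hypothesis space;*

(c) *if $m\in N$, every learner that $(*,k)$-identifies $\mathcal L^z_{k,m}$ makes at least $m$ mind changes on some text for a member. If $m=\infty$, there is no such learner.*

*The families and the learners in* (a) *and* (b) *are obtained effectively from $k$ and $m$.*

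PROOF. For each $i$ we run a process against $\mathbf M_i$, and the family consists of all languages that these processes create. Process $i$ uses only strings $[i,x]$. Our learners output $?$ until the first datum reveals $i$.

Each process works in rounds, which are of type $\alpha$ or $\beta$. It halts once it has completed $m$ rounds in all, or $k+1$ rounds of type $\alpha$. It may also remain in a search forever.

*The family $\mathcal L^1_{k,m}$.* At any time one language is *active*, and only this language can receive elements. At step $0$, create an active language containing $[i,0]$, and let $\sigma$ consist of this one element. At the start of each round, the elements of the active language form the set $D=\mathrm{content}(\sigma)$. The round proceeds as follows.

1. Search for $\tau=\sigma\#^s$ such that $e=\mathbf M_i(\tau)\in N$ and $D\subseteq W_e$.
2. Put $x=[i,t]$ into the active language, where $t>0$ is the number of the current step. Search in parallel for ($\alpha$) an enumeration of $x$ into $W_e$, and ($\beta$) a sequence $\rho=\tau x\#^s$ with $\mathbf M_i(\rho)\ne e$.
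3. If ($\alpha$) succeeds first, retire the active language and call $x$ its *mark*. Create a new active language with the elements of $D$. Then search for $\rho=\tau\#^s$ with $\mathbf M_i(\rho)\neq e$.
4. Let $\sigma=\rho$.

An element $[i,t]$ enters a language either at step $t$ or when the language is created. So an effective list of all created languages is a decidable class preserving hypothesis space.

For (a), on an input of length $t$ simulate process $i$ for $t$ steps. If the data contain the mark of a language retired by then, conjecture that language. Otherwise conjecture the active language. Each mark belongs to exactly one language, and the active language is replaced at most $k+1$ times. Hence this learner is correct in the limit. It makes at most $k+1$ mind changes following the active language, and at most one on finding a mark.

For (b), every language has at most $m+1$ elements. So it suffices to conjecture the content of the input.

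For (c), suppose $\mathbf M_i$ $(*,k)$-identifies the family using $\mathcal W$. Then every search ends:

- If the search in 1 did not end, $\sigma\#^\infty$ would be a text for the member $D$ on which $\mathbf M_i$ never conjectures $D$.
- If the search in 2 did not end, $\mathbf M_i$ would converge to $e$ on a text for the member $D\cup\{x\}$, although $x\notin W_e$.
- If the search in 3 did not end, $\mathbf M_i$ would converge to $e$ on a text for the member $D$, although $x\in W_e-D$.

Each round adds a mind change along $\sigma$, and by (†) each round of type $\alpha$ adds an unjustified one. Since $\sigma$ is always over a member, at most $k$ rounds have type $\alpha$. So $m$ rounds are completed, which proves (c) for finite $m$. If $m=\infty$, the sequences $\sigma$ converge to a text for the last active language. On this text $\mathbf M_i$ makes infinitely many mind changes, a contradiction.

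*The family $\mathcal L^2_{k,m}$.* Let $X=\{[i,x]:x\in N\}$ and $I_b=\{[i,x]:x\le b\}$. Process $i$ creates $X$ and searches for $\sigma$ over $X$ with $\mathbf M_i(\sigma)\in N$. Round $r=1,2,\dots$ then proceeds as follows.

1. Compute $e=\mathbf M_i(\sigma)$. Choose $b_r$ greater than the current step number and all earlier $b_{r'}$, and such that $\sigma$ is over $I_{b_r}$.
2. Search in parallel for ($\alpha$) an enumeration of all of $I_{b_r+1}$ into $W_e$, and ($\beta$) a sequence $\rho\sqsupseteq\sigma$ over $X$ with $\mathbf M_i(\rho)\ne e$.
3. If ($\alpha$) succeeds first, create $I_{b_r}$. Then search for $\rho\sqsupseteq\sigma$ over $I_{b_r}$ with $\mathbf M_i(\rho)\ne e$.
4. Let $\sigma$ be $\rho$ followed by the elements of $I_{b_r}$.

An automaton for each language is available when it is created, so the family is regular.

For (a), on an input of length $t$ conjecture the smallest language that includes the data, among $X$ and the languages created in $t$ steps. This is correct in the limit. At most $k+1$ finite languages are created, in increasing order, so each is adopted at most once and abandoned at most once. Every mind change adopts or abandons one of them. Hence there are at most $2k+2$ mind changes.

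For (b), let $K_r=I_{b_r}$ if $b_r$ is ever chosen, and $K_r=X$ otherwise. Whether $[i,x]\in K_r$ is decided by running the process for $x$ steps. We have $K_1\subseteq\dots\subseteq K_{m+1}=X$, and every language of process $i$ occurs in this chain. Conjecture $K_r$ for the least $r$ such that $K_r$ includes the data. This learner is correct and conservative, and makes at most $m$ mind changes.

For (c), suppose $\mathbf M_i$ $(*,k)$-identifies the family using $\mathcal W$. The initial search and the computation in 1 end because $X$ is a member. If ($\beta$) cannot succeed, then $W_e=X$, so ($\alpha$) succeeds. The search in 3 ends because $I_{b_r}$ is then a member and $I_{b_r}\subset W_e$.

Again each round adds a mind change, and each round of type $\alpha$ adds an unjustified one. So $m$ rounds are completed. If $m=\infty$, the sequences $\sigma$ converge to a text for $X$ on which $\mathbf M_i$ diverges, a contradiction. ∎

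We turn to learners that conjecture automata. Call a learner *proper* for $\mathcal L$ if, on texts for members of $\mathcal L$, it conjectures only members of $\mathcal L$.

**Theorem 5** *Let $\mathcal L$ be a regular family and let $n,k\in N_*$.*

(a) *If $(n,k)\in P_{\mathcal A}(\mathcal L)$, then some proper learner $(n,k)$-identifies $\mathcal L$ using $\mathcal A$ and passes to a proper subset of its conjecture at every unjustified mind change.*

(b) *If $(n,*)$ and $(*,k)$ are in $P_{\mathcal A}(\mathcal L)$, then so is $(n,k)$.*

(c) *If $n\in N$ and $(n,*)\in P_{\mathcal A}(\mathcal L)$, then $(n,u_3(n))\in P_{\mathcal A}(\mathcal L)$.*

PROOF. Say that $\mathbf M'$ *follows* $\mathbf M$ if, whenever $\mathbf M'$ adopts a conjecture on $T[t]$, its language is $A_{\mathbf M(T[t])}$ and differs from the language that $\mathbf M'$ conjectured just before. In that case $\mathbf M$ changes its mind between any two consecutive adoptions by $\mathbf M'$. If the later adoption is an unjustified mind change, then by (†) $\mathbf M$ makes an unjustified mind change in the same interval. So neither count is larger for $\mathbf M'$ than for $\mathbf M$.

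(a) Let $\mathbf M$ $(n,k)$-identify $\mathcal L$. On $T[t]$, the learner $\mathbf M'$ adopts $e=\mathbf M(T[t])\in N$ if $A_e$ is among the first $t$ languages in a fixed listing of $\mathcal L$ by automata, and one of the following holds:

- $\mathbf M'$ has no conjecture yet;
- its conjecture $h$ satisfies $A_h\ne A_e$ and $\mathrm{content}(T[t])\not\subseteq A_h$;
- its conjecture $h$ satisfies $A_e\subset A_h$.

Then $\mathbf M'$ is proper, follows $\mathbf M$, and makes unjustified mind changes only to proper subsets. On a text for $L\in\mathcal L$ it has a final conjecture $h$. If $A_h\neq L$, then $L\not\subseteq A_h$ or $L\subset A_h$. In either case $\mathbf M'$ would later adopt the final conjecture of $\mathbf M$. So $A_h=L$.

(b) Run the two given learners together. Whenever they conjecture the same language, adopt it, unless it is the language conjectured already. This learner identifies $\mathcal L$ and follows both.

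(c) Take $\mathbf M'$ from (a). Let $Y_0,Y_1,\dots$ be the languages it successively conjectures on a text for a member, so that mind change number $j$ leads from $Y_{j-1}$ to $Y_j$.

Suppose that $a<b$ and mind changes $a+1,\dots,b$ are all unjustified. Then $Y_b\subset Y_{b-1}\subset\dots\subset Y_a$ are members, and the sequence on which $Y_b$ is adopted is over $Y_{b-1}$. Extend this sequence within $Y_{b-1}$ until $\mathbf M'$ conjectures $Y_{b-1}$, then within $Y_{b-2}$ until it conjectures $Y_{b-2}$, and so on up to $Y_a$. This forces $b-a$ further mind changes on a text for $Y_a$. Hence $2b-a\le n$, that is,
$$n-a\le 2(n-b).\tag{6}$$
The inequality also holds when $a=b\le n$.

Let $j_1<\dots<j_q$ be those $j\in\{1,\dots,n\}$ for which mind change number $j$ is justified or does not occur, and let $j_0=0$. By (6), mind change number $n$ cannot be unjustified, so $j_q=n$. For $l<q$, applying (6) with $a=j_l$ and $b=j_{l+1}-1$ gives
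$$n-j_l+2\le2\,(n-j_{l+1}+2).$$
Therefore $n+2\le2^{q+1}$, and so $q\ge\lfloor\log_2(n+1)\rfloor$. The number of unjustified mind changes is $n-q\le u_3(n)$. ∎

The bound in (c) is attained. The lower bound holds for proper learners with r.e. indices as well.

**Theorem 6** *For every $n\ge1$ there is a regular family $\mathcal L^3_n$ of infinite languages such that*

(a) *some learner $(n,*)$-identifies $\mathcal L^3_n$ using $\mathcal A$;*

(b) *if a learner identifies $\mathcal L^3_n$ and either uses $\mathcal A$ or is proper, then it makes at least $u_3(n)$ unjustified mind changes on some text for a member.*

*The family and the learner in* (a) *are obtained effectively from $n$.*

PROOF. Let $q=\lfloor\log_2(n+1)\rfloor$. For $j\le q$, let $n_j=\lfloor(n+1)/2^j\rfloor-1$ and $k_j=\lfloor n_j/2\rfloor$. Then $n_0=n$, $n_q=0$, and $n_{j+1}=n_j-k_j-1$ for $j<q$. Hence
$$\sum_{j<q}k_j=n-q=u_3(n).$$

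For each $i$ we again run a process, with $C_j=\{[i,j,x]:x\in N\}$. Initially $Y=\emptyset$ and $\sigma$ is empty. The process runs through phases $j=0,\dots,q-1$. Phase $j$ replaces $Y$ by $Y\cup C_j$ and puts this language into the family. It then performs the following $k_j$ times.

1. Search for $\tau\sqsupseteq\sigma$ over $Y$ with $e=\mathbf M_i(\tau)\in N$, together with an element $x\in(W_e\cap Y\cap C_j)-\mathrm{content}(\tau)$.
2. Replace $Y$ by $Y-\{x\}$, and put this language into the family as well.
3. Search for $\rho\sqsupseteq\tau$ over $Y$ with $\mathbf M_i(\rho)\neq e$, and let $\sigma=\rho$.

The family is regular and its members are infinite. The languages of phase $j$ form a strictly descending chain with at most $k_j+1$ terms.

(a) On an input of length $t$ with nonempty content $D$, determine $i$ and the largest $j$ such that $D$ meets $C_j$. Simulate process $i$ for $t$ steps. Conjecture the last language of phase $j$ listed so far that includes $D$, using one fixed automaton for each language. If there is no such language, repeat the previous output.

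Consider a text for a language $L$ of phase $g$. The value of $j$ never decreases and eventually equals $g$. The learner converges to $L$, since $L$ is the last language of its phase that includes $L$.

While $j<g$, the data lie in $L\cap(C_0\cup\dots\cup C_j)$, which is the last language of phase $j$. So the learner only moves down the chain of that phase, and adopts at most $k_j+1$ conjectures.

While $j=g$, the position of the conjecture in the chain is the minimum of two numbers. One is the last position listed so far, which never decreases. The other is the last position in the whole chain whose language includes $D$, which never increases. So the learner first moves down the chain and then up, adopting at most $2k_g+1$ conjectures. The total number of mind changes is therefore at most
$$\sum_{j<g}(k_j+1)+2k_g=n-n_g+2k_g\le n .$$

(b) By Theorem 5(a), it suffices to consider a proper learner $\mathbf M_i$ that identifies the family using $\mathcal W$. The search in 1 ends because $Y$ is a member, $\sigma$ is over $Y$, and $Y\cap C_j$ is infinite.

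By properness, $W_e$ is a member containing $x$. Languages of other processes or of earlier phases do not meet $C_j$, and all languages that this process lists later omit $x$. So $W_e$ is a language of phase $j$ that has already been listed. After step 2 we therefore have $Y\subset W_e$, and $\tau$ is still over $Y$. Thus the search in 3 ends, and by (†) it yields an unjustified mind change.

Hence the process finishes. Its last $\sigma$ is over a member and carries at least $\sum_{j<q}k_j=u_3(n)$ unjustified mind changes. ∎

Since $\mathcal L^3_n$ has no finite members, Theorem 3(c) shows that it is conservatively learnable with $n$ mind changes once arbitrary r.e. indices are allowed. So the restriction on the learner in Theorem 6(b) cannot be dropped for $n\ge2$.

We can now determine all profiles. Call $P\subseteq N_*\times N_*$ *$u$-closed* if it is closed upward and, for every $n\in N$, $(n,*)\in P$ implies $(n,u(n))\in P$.

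**Theorem 7** *Let $P\subseteq N_*\times N_*$.*

(a) *$P=P(\mathcal L)$ for some indexed family $\mathcal L$ iff $P$ is $u_1$-closed.*

(b) *$P=P(\mathcal L)$ for some regular family $\mathcal L$ iff $P$ is $u_2$-closed.*

(c) *$P=P_{\mathcal A}(\mathcal L)$ for some regular family $\mathcal L$ iff $P$ is $u_3$-closed and either is empty or has a least element.*

PROOF. The conditions are necessary by Theorems 3 and 5. For sufficiency we use two constructions, both valid for either kind of profile.

First, let $\mathcal L_0,\mathcal L_1,\dots$ be a finite or infinite sequence of uniformly given families of nonempty languages. Their *sum* consists of the languages $\{[a]w:w\in L\}$ with $L\in\mathcal L_a$. It is indexed if the summands are, and regular if the summands are.

A learner for the sum yields a learner for each summand with the same bounds. Conversely, uniformly given learners for the summands combine into a learner for the sum, since the first datum reveals $a$. In particular, the profile of a finite sum is the intersection of the profiles of the summands.

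Second, let $J_b=\{[x]:x\le b\}$. Define
$$\mathcal B_c=\{J_0,\dots,J_c\}\ \ (c\in N),\qquad \mathcal B_*=\{J_b:b\in N\},\qquad \mathcal B_\infty=\mathcal B_*\cup\Big\{\bigcup_bJ_b\Big\}.$$
For every $c\in N_*\cup\{\infty\}$, both profiles of $\mathcal B_c$ equal $\{(n,k):n\ge c\}$. Indeed, for $c\neq\infty$ one can conservatively conjecture the least $J_b$ that includes the nonempty data, while a chain of $b+1$ members forces $b$ mind changes. The family $\mathcal B_\infty$ is not identifiable, since presenting $J_0,J_1,\dots$ in turn forces infinitely many mind changes on a text for their union [Gol67].

(a), (b) Let $P$ be $u_z$-closed, where $z\in\{1,2\}$. If $P=\{(*,*)\}$, take the sum of the families $\mathcal L^z_{k,\infty}$ for $k\in N$. By Theorem 4 it is identifiable, but with no constant bound on the unjustified mind changes, and hence with none on all mind changes.

Now suppose $P\ne\{(*,*)\}$. For $k\in N_*$, let $\mu(k)$ be the least $n$ with $(n,k)\in P$, or $\infty$ if there is none. This nonincreasing function determines $P$, and we call it the *boundary* of $P$. Let $c=\mu(*)$.

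We have $\mu(k)=c$ for all large $k\in N$. For $c\in N$ this follows from closedness. For $c=*$ it follows from $P\ne\{(*,*)\}$, and for $c=\infty$ it is trivial.

Consider one of the finitely many $k\in N$ with $\mu(k)>c$. Then $d_z(k)\le c$, since otherwise $c\in N$ and $u_z(c)\le k$, which would give $(c,k)\in P$. If $\mu(k)\neq *$, let $\mathcal S_k=\mathcal L^z_{k,\mu(k)}$. If $\mu(k)=*$, let $\mathcal S_k$ be the sum of the families $\mathcal L^z_{k,m}$ for $m\in N$. Let $\mu_k$ be the boundary of $P(\mathcal S_k)$.

By Theorem 4(b) and (c), $\mu_k(k')=\mu(k)$ for $k'\le k$. By Theorems 4(a) and 3, $\mu_k(k')\le d_z(k)\le c$ for $k'>k$. Hence $\mu_k\le\mu$ everywhere, with equality at $k$. The sum of $\mathcal B_c$ and these finitely many $\mathcal S_k$ has a profile whose boundary is the pointwise maximum of $c$ and the $\mu_k$. This maximum is $\mu$.

(c) If $P$ is empty, take $\mathcal B_\infty$. Otherwise let $(n,k)$ be its least element. If $k=0$, take $\mathcal B_n$. If $k=*$, then closedness gives $n=*$. As $u_3$ is unbounded, the sum of all the families $\mathcal L^3_{n'}$ then has profile $P$.

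Finally, let $0<k<*$. The function $u_3$ starts at $0$ and grows in steps of $0$ or $1$, so there is a least $n'$ with $u_3(n')=k$. If $n\in N$, closedness gives $k\le u_3(n)$. Hence $n'\le n$ in every case. By Theorems 5(c) and 6, $P_{\mathcal A}(\mathcal L^3_{n'})$ contains $(n',k)$ and no pair with second coordinate below $k$. So the sum of $\mathcal L^3_{n'}$ and $\mathcal B_n$ has profile $P$. ∎

## 4 Acknowledgements

Several ingredients come from earlier work. Waiting for a learner to overgeneralize and then adding a smaller language goes back to Angluin [Ang80], and $\mathcal L^2_{0,\infty}$ is essentially the family of Jain [Jai09]. Stopping the enumeration of a conjecture when a possible mind change is discovered is a known technique; see [KP16, DK20]. The ranks in Theorem 3 are close in spirit to the characterizations of bounded mind changes in [Muk92, LZ93].
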